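# The herd-immunity problem with confused and noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altarelli, Braunstein, Dall'Asta, Ingrosso and Zecchina used Belief Propagation to tell susceptible from recovered individuals when a snapshot shows only who is currently infected. They also used it to learn the epidemic parameters. We determine how far the two tasks can be combined when an epidemic is waning. We consider the SIR model with a one-step infectious period and a fixed positive density of independent seeds, on a random regular graph with $n$ nodes, at a time when $n^{\beta+o(1)}$ nodes are infected, $0<\beta<1$. Every such epidemic has *twins* with other ages, transmission probabilities and attack rates. If the age is unknown and $\beta<1/2$, no method can distinguish twins. For example, an outbreak that has reached over 95% of the population looks like a subcritical one that has reached under 1%. For each $\beta<3/4$ the same holds if the tests are noisy enough. Both exponents are optimal. Three local counts recover the parameters and the age for $\beta>1/2$ with exact tests, and for $\beta>3/4$ with informative tests of any known noise level.

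## I. Introduction

Network versions of the Susceptible-Infected-Recovered (SIR) model [1] describe an outbreak through the state of every individual, but a survey rarely sees these states. A test for active infection gives the same answer for someone who has recovered and for someone who was never infected, and it is sometimes wrong. When cases are falling, this leaves a basic question open. The epidemic may be fading because most people are immune, or because it was never able to spread. One may hope that the contact network settles the question, since past transmissions leave correlations among the remaining cases.

Inference from a snapshot has mostly been studied in order to locate the source. Shah and Zaman treated trees [2], and Zhu and Ying considered susceptible and recovered nodes that cannot be told apart [3]. Berenbrink et al. analysed this setting on trees for a one-step infectious period and an unknown age [4]. Message-passing algorithms were developed in Refs. [5, 6], and their typical performance was computed by the cavity method in Refs. [7, 8]. As for the parameters, they can be estimated from the early infections [9], while identifiability problems are known for aggregate data [10, 11].

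Altarelli et al. [12] extended Belief Propagation (BP) to *confused* observations, in which the states S and R are merged, and to noisy ones. With known parameters, their simulations show that BP can separate S from R. With unconfused observations and a known observation time, they show that it can learn the parameters. It is natural to ask whether both can be done at once, and whether the age of the epidemic can be learned too.

In this work we answer the question for waning epidemics on random $d$-regular graphs, with a one-step infectious period and independent seeds of fixed density. Suppose that $n^{\beta+o(1)}$ nodes are infected, $0<\beta<1$. The transmission probability, the seed density and the recovered fraction can be estimated consistently from one confused snapshot in the following ranges.

| | exact tests | informative tests, any known noise level |
|---|---|---|
| age known, $d\ge4$ | $\beta>0$ | $\beta>1/2$ |
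| age unknown, $d\ge3$ | $\beta>1/2$ | $\beta>3/4$ |

Our main results are the lower bounds, which show that none of the positive exponents can be reduced. They hold for every algorithm. In the last column, the noise level needed for the lower bound depends on $\beta$ and on the epidemic.

The mechanism comes from the classical duality between supercritical and subcritical random graphs [13], under which the trees hanging from the core of a giant component are subcritical [14]. The final phase of a network epidemic is also known to resemble a subcritical branching process [15]. We show that the duality governs the law of the entire snapshot, given the graph, and we find the number of cases at which it breaks down. We know of no earlier result of this kind.

The paper proceeds as follows. Section II describes the process and constructs the twins. Section III decomposes the snapshot into clusters, with proofs in the Appendices. Section IV proves the lower bounds for the two observation models, and Section V gives the matching estimators.

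## II. Percolation representation of the epidemic process

Let $d\ge3$ and $b=d-1$. Let $G$ be a uniformly random simple $d$-regular graph on $\{1,\dots,n\}$, known to the observer. We take the model of Ref. [12] with recovery probability $\mu=1$, the value in its experiments with confused observations on these graphs. Each node is independently a *seed* with probability $\gamma\in(0,1)$. This is the factorized prior of that work, whose simulations use a single seed instead. An infected node transmits to each susceptible neighbour with probability $\lambda\in(0,1)$ and then recovers.

Each edge is tried at most once, so we may declare the edges *open* independently with probability $\lambda$. The infection time $t_i$ is the length of a shortest open path from $i$ to a seed, or $\infty$ if there is none. At age $T$, the indicator that $i$ is infected is $x_i=\mathbb I[t_i=T]$.

Let $\mathbb T$ be the infinite $d$-regular tree. A *branch* at a node is an incident edge together with everything beyond it. The probability $\theta_t$ that a branch contains no open path of length at most $t$ from the node to a seed obeys the usual recursion [16]

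$$\theta_0=1,\qquad \theta_{t+1}=1-\lambda+\lambda(1-\gamma)\theta_t^{\,b}.$$

The right-hand side is increasing and convex in $\theta_t$, positive at $0$, and smaller than $1$ at $1$. Hence $\theta_t$ decreases to the unique fixed point $\theta\in(0,1)$, at which the slope is less than $1$. Put

$$a=\lambda(1-\gamma)\theta^{b-1},\qquad m=ba<1,\qquad u=1/\theta,\qquad s=(1-\gamma)\theta^d .$$

As $n,T\to\infty$, the recovered fraction tends in probability to the *attack rate* $1-s$. Indeed, for fixed $t$ the fraction of nodes with $t_i\le t$ tends to $1-(1-\gamma)\theta_t^d$ by local convergence, and $\mathbb P(t<t_i<\infty)\le(1-\gamma)^t$ on every graph.

The rescaled quantities $u_t=\theta_t/\theta$ satisfy

$$u_0=u,\qquad u_{t+1}=1-a+a\,u_t^{\,b}.$$

Besides $1$, this map has a fixed point $u_a>1$. The pairs $(\lambda,\gamma)\in(0,1)^2$ correspond bijectively to the pairs with $0<a<1/b$ and $1<u<u_a$, through

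$$\lambda=1-\frac{1-a}{u},\qquad 1-\gamma=\frac{a\,u^b}{u-1+a},\qquad s=\frac{a}{u(u-1+a)}. \tag{1}$$

**Lemma 1.** *Let $q(z)=(1+z+\dots+z^{b-1})/b$ and*

$$\Phi=(u-1)\prod_{t\ge0}q(u_t),\qquad c=c(a,u)=d\,s\,\Phi\,\frac{1-m}{m}.$$

*Then $u_t-1=\Phi m^t+O(m^{2t})$, and on $\mathbb T$ we have $\mathbb P(t_i=T)=c\,m^T+O(m^{2T})$. The function $c$ is continuous. For fixed $a$, it tends to $0$ as $u\to1$ and to $\infty$ as $u\to u_a$. It is strictly increasing in $u$ if $d\ge4$. It is not injective in $u$ if $d=3$ and $a$ is small.*

*Proof.* We have $u_{t+1}-1=m\,q(u_t)(u_t-1)$ and $m\,q(u_t)\le m\,q(u)<1$. So the product converges locally uniformly, $u_t-1=O(m^t)$, and the tail of the product from index $t$ is $1+O(m^t)$. This gives the first expansion and continuity. The second expansion follows from $\mathbb P(t_i=T)=s(u_{T-1}^d-u_T^d)$.

As $u\to1$, we have $\Phi\to0$. As $u\to u_a$, each factor $q(u_t)\ge1$ tends to $q(u_a)>1$, so $\Phi\to\infty$, while $s\to u_a^{-d}$. Finally,

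$$s\Phi=a\cdot\frac{u-1}{u-1+a}\cdot\frac{q(u)}{u}\cdot\prod_{t\ge1}q(u_t).$$

For $b\ge3$ the last three factors increase with $u$. For $b=2$ and fixed $u>1$, we get $s\Phi/a\to(u+1)/(2u)$ as $a\to0$. Hence $c(a,2)>c(a,3)$ for small $a$, although $c\to0$ as $u\to1$. ∎

Throughout, $d,\lambda,\gamma$ are fixed and $T=T_n$ satisfies

$$n\,m^T=n^{\beta+o(1)},\qquad 0<\beta<1. \tag{2}$$

We write $\rho=c\,m^T$ for the leading term of the prevalence.

Two epidemics $(\lambda,\gamma,T)$ and $(\lambda',\gamma',T+k)$, with $k$ a fixed integer, are **twins** if

$$a'=a\qquad\text{and}\qquad c'\,m^{k}=c .$$

Thus twins share $a$ and $\rho$. By Lemma 1, every epidemic has a twin for every $k\in\mathbb Z$. Distinct twins have different values of $\lambda$ and of $s$, by (1). The two ends of this family are very different.

- As $k\to-\infty$, we have $u'\to1$. Then $\gamma'\to0$, $\lambda'$ tends to $a$, which is below the epidemic threshold $1/b$, and the attack rate tends to $0$.
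- As $k\to+\infty$, we have $u'\to u_a$. Then $\gamma'\to0$, $\lambda'$ tends to $a u_a^{b-1}>1/b$, and the attack rate tends to $1-u_a^{-d}$.

For example, take the values $d=4$ and $\lambda=0.6$ of Ref. [12], with $\gamma$ small. Then $a\approx0.126$ and the attack rate exceeds $0.95$. This epidemic has twins with $\lambda'\approx0.126$ and attack rate below $0.01$.

## III. Cluster representation of the snapshot

Fix an integer $h$ and set

$$p=\lambda(1-\gamma)\theta_h^{\,b-1},\qquad \kappa=bp .$$

As $h\to\infty$, $\kappa$ decreases to $m$. We always take $h$ large enough that $\kappa<1$. Constants may depend on $d,\lambda,\gamma,\beta,h$.

Call a node *slow* if $t_i>h$. Call an edge *slow* if it is open and both its ends are slow. A *pocket* is a connected component of the graph of slow nodes and slow edges. A pocket is *active* if it contains a node with $t_i=T$. Such a node starts a slow path with $L=T-h-1$ edges.

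For a set $C$ of nodes, let $C^+$ be the set of nodes within distance $h+1$ of $C$ in $G$. The *variables of* a set are the seed marks of its nodes and the states of the edges inside it.

Whether $C$ is a pocket depends only on the variables of $C^+$. So do the infection times in a pocket $C$. Indeed, an open edge leaving $C$ ends at a node of time exactly $h$. Therefore $t_i$ equals $h+1$ plus the open distance within $C$ from $i$ to the nearest node with such an edge.

Let $K=\lceil A\log n\rceil$ for a large constant $A$, and let $K'=2d^{h+2}K$. A *pattern* is a pair $\alpha=(C,B)$, where $C$ is connected, $|C|\le K$ and $\emptyset\ne B\subseteq C$. Let $E_\alpha$ be the event that $C$ is a pocket whose set of infected nodes at time $T$ is $B$. For $\alpha'=(C',B')$, write $\alpha\sim\alpha'$ if $C^+$ and $C'^+$ intersect.

From now on $\mathbb P$ is conditional on $G$. The intensity of clusters and the strength of their interaction are

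$$\Lambda(B)=\sum_C\mathbb P(E_{(C,B)}),$$

$$e_i=\sum_{\alpha:\,i\in B}\ \sum_{\alpha'\sim\alpha}\Big(\mathbb P(E_\alpha)\mathbb P(E_{\alpha'})+\mathbb I[\alpha'\ne\alpha]\,\mathbb P(E_\alpha\cap E_{\alpha'})\Big).$$

We compare $\Lambda$ with a reference cluster that depends only on $a$. It is a version of the size-biased tree of Ref. [17]. Choose a uniform infinite non-backtracking ray $v_0,v_1,\dots$ from the root $v_0$ of $\mathbb T$, and open every edge off the ray with probability $a$. Let $\mathcal B$ consist of $v_0$ and, for each $l\ge1$, the nodes joined to $v_l$ by an open path of length $l$ off the ray. This set is almost surely finite because $m<1$.

Let $\mathcal K_i$ be the law of the image of $\mathcal B$ under a covering map $\mathbb T\to G$ that sends $v_0$ to $i$. Put

$$\Delta_i=\sum_{B\ni i}\big|\Lambda(B)-\rho\,\mathcal K_i(B)\big| .$$

**Proposition 1.** *For every sufficiently large $A$ there is a constant $r$ such that, with probability $1-o(1)$, the graph $G$ has the following properties, uniformly in $i$.*

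1. *With probability $1-O(n^{-10})$ the configuration of seeds and edges is* typical*. This means that all pockets have at most $K$ nodes, and that every connected set of at most $K'$ nodes meets $C^+$ for at most $r$ active pockets $C$.*
2. *$e_i\le n^{o(1)}\kappa^{2T}$.*
3. *$\Delta_i\le n^{o(1)}\kappa^{2T}+\delta_i$, where $\delta_i\ge0$ and $\sum_i\delta_i\le\kappa^{T/2}$.*

Parts 1 and 2 are proved in Appendix A, and part 3 in Appendix B. Both errors are roughly of size $\rho^2$. We shall see that exact tests are sensitive to the sum of these errors, about $n\rho^2$. Very noisy tests are sensitive only to the sum of their squares, about $n\rho^4$. This is the origin of the exponents $1/2$ and $3/4$.

## IV. Observation models

We apply the symmetric noise of Ref. [12], of level $\nu\in[0,2/3)$, and then merge the reports S and R. The observer receives $G$ and conditionally independent reports $y_i\in\{0,1\}$ with

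$$\mathbb P(y_i=1\mid x_i=1)=1-\nu,\qquad \mathbb P(y_i=1\mid x_i=0)=\nu/2 .$$

The case $\nu=0$ gives exact confused observations. At $\nu=2/3$ the reports would carry no information.

When comparing two epidemics, we use the same $h$ and $K$ for both and the larger of the two values of $\kappa$ and of $r$. We fix a graph that satisfies Proposition 1 for both.

### A. Confused observations

**Theorem 1.** *Assume (2) with $\beta<1/2$. For any two twins and any $\nu$, including $\nu=0$, the total variation distance between the two laws of $(G,y)$ tends to zero.*

*Proof.* Noise cannot increase the distance, so let $\nu=0$. We use the process version of the Poisson approximation of Arratia, Goldstein and Gordon [18, Theorem 2]. Suppose that each event $E_\alpha$ is independent of the family $\{E_{\alpha'}:\alpha'\not\sim\alpha\}$. Then the indicators of the events are within total variation distance

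$$4\sum_\alpha\sum_{\alpha'\sim\alpha}\Big(\mathbb P(E_\alpha)\mathbb P(E_{\alpha'})+\mathbb I[\alpha'\ne\alpha]\,\mathbb P(E_\alpha\cap E_{\alpha'})\Big)$$

of independent Poisson variables with the same means.

The hypothesis holds here because $E_\alpha$ depends only on the variables of $C^+$. Since every $B$ is nonempty, the bound is at most $4\sum_ie_i$.

In a typical configuration, the infected set is the union of the sets $B$ of the patterns that occur. Its law is therefore within $4\sum_ie_i+o(1)$ of the law of the union of a Poisson process of sets with intensity $\Lambda$. The same holds for the twin, with intensity $\Lambda'$. Twins share $\rho$ and $\mathcal K_i$, so the two Poisson processes are at distance at most

$$\sum_B|\Lambda(B)-\Lambda'(B)|\le\sum_i(\Delta_i+\Delta_i').$$

By Proposition 1, the total error is at most $n^{1+o(1)}\kappa^{2T}+o(1)$. Since $nm^{2T}=n^{2\beta-1+o(1)}$, this tends to zero when $h$ is a large enough constant. ∎

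The theorem has three consequences for inference when $\beta<1/2$.

- No test distinguishes herd immunity from subcritical transmission in the example of Section II with an advantage bounded away from zero.
- If a rule labels the uninfected nodes as S or R, its expected fractions of errors under two twins add up to at least $|s-s'|-o(1)$.
- If an estimator is consistent when given the true age, and it is given $T+1$ instead of $T$, it converges to the parameters of a twin. No goodness-of-fit test can reveal the mistake.

For $d=3$, Lemma 1 also provides distinct twins with $k=0$. For these, even knowing the age does not help.

### B. Noisy observations

Above $\sqrt n$ cases the clusters interact, and the Poisson bound is no longer useful. We instead compare the predictions that the two models make for each report from the previous ones.

**Theorem 2.** *Assume (2).*

*(a) If $\beta<3/4$, then for any two twins there is $\nu_0<2/3$ such that, for each $\nu\in[\nu_0,2/3)$, the total variation distance between the two laws of $(G,y)$ tends to zero.*

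*(b) If $\beta<1/2$, then for any epidemic there is $\nu_0<2/3$ such that, for each $\nu\in[\nu_0,2/3)$, the law of $(G,y)$ is within distance $o(1)$ of that of $G$ with independent Bernoulli$(\nu/2)$ reports.*

Part (b) applies, for instance, to any two epidemics with the same $a$ and the same known age.

*Proof.* Let

$$\ell_j=\frac{\mathbb P(y_j\mid x_j=1)}{\mathbb P(y_j\mid x_j=0)} .$$

We have $|\log\ell_j|\le\varepsilon$, where $\varepsilon\to0$ as $\nu\to2/3$. Put $\Xi=e^{2\varepsilon rK}=n^{O(\varepsilon)}$. We take $\nu\ge1/2$ so close to $2/3$ that $\Xi\le n$.

Fix $i$ and write $\ell(B)=\prod_{j\in B,\,j<i}\ell_j$. For a configuration $\omega$ of seeds and edges, let $W(\omega)$ be the value of $\ell$ on its infected set. The posterior expectation given $y_1,\dots,y_{i-1}$ is

$$\langle X\rangle=\mathbb E[XW]/Z,\qquad Z=\mathbb E[W].$$

Our aim is to estimate $\pi_i=\langle x_i\rangle$.

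With respect to the law of pure noise, the reports $y_1,\dots,y_{i-1}$ have density $Z$, and each $W(\omega)$ is also a probability density. Hence

$$\mathbb E_y\big[W(\omega)/Z\big]=1\qquad\text{for every fixed }\omega. \tag{3}$$

Call a nonnegative function of $y$ a *remainder* if its mean is $O(n^{-5})$.

*Step 1: the reports cannot make a local event much more likely.* Let $E$ depend only on the variables of a connected set $D$ with $|D|\le K'$. Obtain $\sigma$ from $\omega$ by resampling these variables. Then $\sigma$ has the law of $\omega$ and is independent of $\mathbb I_E(\omega)$. Let $\chi$ be the indicator that $\omega$ or $\sigma$ is not typical.

Active pockets $C$ with $C^+\cap D=\emptyset$ are common to both configurations and have the same infected nodes. So if $\chi=0$, the two infected sets differ in at most $2rK$ nodes, and

$$\Xi^{-1}\le W(\omega)/W(\sigma)\le\Xi .$$

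It follows that

$$\langle\mathbb I_E\rangle\le\Xi\,\mathbb P(E)+Z^{-1}\,\mathbb E\big[\mathbb I_E(\omega)W(\omega)\chi\big]. \tag{4}$$

By (3), the last term has mean at most $\mathbb P(E,\ \omega\text{ not typical})+O(n^{-10})\mathbb P(E)$. If we sum (4) over a family of events of which at most $n$ can occur together, these terms have total mean $O(n^{-9})$.

*Step 2: the posterior probability of a pattern.* Take $\alpha=(C,B)$ with $i\in B$, and resample on $D=C^+$. By independence,

$$\langle\mathbb I_{E_\alpha}\rangle-\mathbb P(E_\alpha)\ell(B)=Z^{-1}\,\mathbb E\Big[\mathbb I_{E_\alpha}(\omega)\big(W(\omega)-\ell(B)W(\sigma)\big)\Big].$$

Suppose that $\omega\in E_\alpha$ and $\chi=0$. The difference inside the expectation vanishes unless some pattern $\alpha'\sim\alpha$ with $\alpha'\neq\alpha$ occurs in $\omega$, or some pattern $\alpha'\sim\alpha$ occurs in $\sigma$. Since $\ell(B)\le\Xi$, its absolute value is at most $\Xi^2\min\{W(\omega),W(\sigma)\}$. Therefore

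$$\begin{aligned}
\big|\langle\mathbb I_{E_\alpha}\rangle-\mathbb P(E_\alpha)\ell(B)\big|\le{}&\ \Xi^2\sum_{\alpha'\sim\alpha}\Big(\mathbb I[\alpha'\ne\alpha]\,\langle\mathbb I_{E_\alpha\cap E_{\alpha'}}\rangle+\mathbb P(E_\alpha)\langle\mathbb I_{E_{\alpha'}}\rangle\Big)\\
&+Z^{-1}\,\mathbb E\big[\mathbb I_{E_\alpha}(\omega)\big(W(\omega)+\Xi W(\sigma)\big)\chi\big].
\end{aligned}$$

Now sum over the patterns with $i\in B$, whose events are disjoint. By (3), the second line sums to a remainder. The posterior probability that $i$ lies in a pocket of more than $K$ nodes is also a remainder. Each event in the first line depends on a connected set of at most $K'$ nodes, so (4) applies to it. We obtain

$$\Big|\pi_i-\sum_{B\ni i}\Lambda(B)\ell(B)\Big|\le\Xi^3e_i+\text{remainder}.$$

Define

$$\hat\pi_i=\min\Big\{1,\ \rho\sum_{|B|\le K}\mathcal K_i(B)\,\ell(B)\Big\}.$$

This function of $y_1,\dots,y_{i-1}$ is the same for both twins. We have $|\pi_i-\hat\pi_i|\le\Xi^3e_i+\Xi\Delta_i+\text{remainder}$. Since also $|\pi_i-\hat\pi_i|\le1$,

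$$\mathbb E_y(\pi_i-\hat\pi_i)^2\le3\,\Xi^6e_i^2+3\,\Xi^2\Delta_i^2+O(n^{-5}). \tag{5}$$

*Step 3: a common reference law.* Let $Q$ generate the reports in order, giving $y_i=1$ the conditional probability $\nu/2+(1-3\nu/2)\hat\pi_i$. The true law $P$ does the same with $\pi_i$ in place of $\hat\pi_i$. These probabilities lie in $[1/4,1/2]$.

The relative entropy between Bernoulli laws with means $z$ and $z'$ is at most $(z-z')^2/(z'(1-z'))$. The chain rule, (5) and Proposition 1 thus give

$$D(P\|Q)\le\sum_i\mathbb E_y(\pi_i-\hat\pi_i)^2\le n^{O(\varepsilon)+o(1)}\big(n\kappa^{4T}+\kappa^T\big)+o(1).$$

We have $nm^{4T}=n^{4\beta-3+o(1)}$. For $\beta<3/4$, choose $h$ so that $n\kappa^{4T}$ is at most a negative power of $n$. This fixes $A$ and $r$, which do not depend on $\nu$. Then choose $\varepsilon$ small enough that the bound tends to zero. By Pinsker's inequality, both twins are within distance $o(1)$ of $Q$. This proves (a).

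For (b), replace $\hat\pi_i$ by $0$, so that $Q$ is pure noise. Inequality (4) gives $\pi_i\le\Xi(\rho+\Delta_i)+\text{remainder}$. Hence

$$D(P\|Q)\le n^{O(\varepsilon)+o(1)}\big(n\kappa^{2T}+\kappa^T\big)+o(1),$$

and we conclude in the same way. ∎

## V. Inference of epidemic parameters

We now show that the exponents of Section IV are attained. Let

$$\hat x_i=\frac{y_i-\nu/2}{1-3\nu/2},$$

whose conditional mean is $x_i$. Put $N_0=\sum_i\hat x_i$. For $l=1,2$, let $N_l$ be the sum of $\hat x_i\hat x_j$ over all non-backtracking walks of length $l$, where $i$ and $j$ are the first and last nodes of the walk. Define

$$\hat a=\frac{N_2}{(d-2)N_0},\qquad \hat u=\frac{\sqrt{d\,n\,N_1}}{(d-1)\,N_0}. \tag{6}$$

Pairs of cases at distance two are mostly siblings, and they reveal $a$. Adjacent cases come from encounters between different clusters, and they reveal $u$.

**Theorem 3.** *Assume (2), and let $\nu\in[0,2/3)$ be known.*

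*(a) Suppose that $\nu=0$ and $\beta>1/2$, or that $\beta>3/4$. Then substituting (6) in (1) gives consistent estimators of $\lambda$, $\gamma$ and the attack rate. The age $T$ can be recovered exactly with probability $1-o(1)$.*

*(b) Suppose that $d\ge4$ and $T$ is known. If $\nu=0$, or if $\beta>1/2$, then $\lambda$, $\gamma$ and the attack rate can be estimated consistently from $N_0$ and $N_2$.*

*Proof.* Let $X_l$ be the count $N_l$ with $x$ in place of $\hat x$. We first compute the relevant probabilities on $\mathbb T$.

Two adjacent nodes are both infected at time $T$ exactly when both have infection time $T$ after their common edge is deleted. By Lemma 1, this has probability

$$\big[(1-\gamma)(\theta_{T-1}^b-\theta_T^b)\big]^2=(bu\rho/d)^2\,\big(1+O(m^T)\big).$$

For a path $i,v,j$, let $\tau_i,\tau_v,\tau_j$ be the infection times after both its edges are deleted. The probability that two of the events $\tau_i=T$, $\tau_j=T$, $\tau_v=T-1$ occur is $O(m^{2T})$. Outside this event, $x_i=x_j=1$ exactly when both edges are open, $\tau_v=T-1$ and $\tau_i,\tau_j\ge T$. The probability of this is

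$$\lambda^2(1-\gamma)^3\,\theta_{T-1}^{2b}\big(\theta_{T-2}^{b-1}-\theta_{T-1}^{b-1}\big)=\frac{(b-1)a}{db}\,\rho\,\big(1+O(m^T)\big).$$

There are $nd$ walks of length one and $ndb$ of length two. Up to factors $1+O(m^T)$, the tree values of the three means are therefore

$$M_0=n\rho,\qquad M_1=\frac{b^2u^2}{d}\,n\rho^2,\qquad M_2=(b-1)\,a\,n\rho .$$

By the comparison in Appendix B, the difference between $\mathbb EX_l$ and its tree value has mean absolute value $O(K^2)$ over $G$.

Next we bound the fluctuations. When all pockets have at most $K$ nodes, $X_l$ is a sum of indicators, each specifying a walk and the patterns of its ends. Each indicator depends on a connected set of at most $K'$ nodes, and two indicators with disjoint sets are independent. In a typical configuration, one such set meets the sets of only $O(K)$ indicators that equal $1$. So this sum has variance $O(K)\,\mathbb EX_l+o(1)$.

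Given $x$, the count $N_l$ has mean $X_l$. Its variance is $O(n)$, since each term depends on boundedly many others, and it is zero if $\nu=0$. Altogether,

$$N_l=M_l\big(1+O(m^T)\big)+O_P\Big(K^2+\sqrt{KM_l}+\mathbb I[\nu>0]\sqrt n\Big).$$

Here $M_0$ and $M_2$ are $n^{\beta+o(1)}$, and $M_1=n^{2\beta-1+o(1)}$.

Under the hypotheses of (a), all three counts have relative error $O_P(n^{-\eta})$ for some $\eta>0$. So do $\hat a$ and $\hat u$, and consistency follows from (1). Since $T=O(\log n)$, the quantity

$$\frac{\log\big(N_0/(n\,c(\hat a,\hat u))\big)}{\log(b\hat a)}$$

differs from $T$ by $o_P(1)$. Rounding it gives the age.

Under the hypotheses of (b), the counts $N_0$ and $N_2$ still have relative error $O_P(n^{-\eta})$. Hence $\hat c=N_0/(n(b\hat a)^T)$ tends to $c$ in probability. By Lemma 1, the equation $c(\hat a,\cdot)=\hat c$ has a unique solution, and this solution tends to $u$. ∎

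## VI. Conclusion

We have studied waning epidemics of unknown age on random regular graphs, with a one-step infectious period and a fixed density of seeds. Below $n^{1/2}$ cases, up to subpolynomial factors, a confused snapshot depends asymptotically only on an effective transmission probability and on the prevalence. These two numbers are compatible with both a major outbreak and a negligible one. The ambiguity is resolved by encounters between clusters, which become visible at $n^{1/2}$ cases with exact tests and at $n^{3/4}$ cases with very noisy ones. Neither BP nor any other method can improve these exponents.

Several cases are not covered. For a fixed positive noise level, we show only that the threshold exponent lies between $1/2$ and $3/4$, and that it tends to $3/4$ as the noise grows. We have not treated the critical values of $\beta$, epidemics started by a single seed, or recovery probabilities $\mu<1$.

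## Appendix A: Counting slow forests

We use the configuration model [19]. It is simple with probability bounded away from zero, so upper bounds on expectations carry over to $G$ up to a constant factor. For a forest $F$, we write $|F|$ for its number of edges.

**Sparsity.** The expected number of connected subgraphs with $k=O(\log n)$ nodes and cycle rank $r'$ is at most $n(ed)^k\,O(k^2/n)^{r'}$. To see this, choose a rooted spanning tree and then $r'$ further pairs of half-edges. So, for any constant $A'$, with probability $1-o(1)$ all connected subgraphs with at most $A'\log n$ nodes have bounded cycle rank. We assume this for an $A'$ large enough for the uses below. Its value affects only constant factors.

**Lemma 2.** *If $F$ is a forest in such a graph with $O(1)$ components and $O(\log n)$ edges, then $\mathbb P(F\text{ is slow})=O(p^{|F|})$. For a subtree of $\mathbb T$ of any size, this probability is at most $p^{|F|}$.*

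*Proof.* The subgraph induced by the nodes within distance $h$ of $F$ has boundedly many components and bounded cycle rank. Delete the edges of $F$ and merge its nodes into one root. The resulting multigraph still has bounded cycle rank, so only $O(1)$ edges lie outside a breadth-first spanning tree.

The nodes of $F$ carry at least $(b-1)|F|$ half-edges that are not in $F$. All but $O(1)$ of them therefore begin disjoint branches that agree with a branch of $\mathbb T$ for $h$ steps. On $\mathbb T$ there are no exceptions.

If $F$ is slow, then its edges are open, its nodes are not seeds, and none of these branches leads to a seed by an open path of at most $h$ steps. These events are independent. Their joint probability is at most

$$\lambda^{|F|}(1-\gamma)^{|F|}\,\theta_h^{(b-1)|F|-O(1)}=O(p^{|F|}).\qquad∎$$

A tree through a given node, with $k$ edges and boundedly many leaves, can be built by attaching boundedly many paths. There are at most $(k+1)^{O(1)}b^k$ such trees. Consequently, the expected number of slow ones with between $k_0$ and $O(\log n)$ edges is at most

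$$n^{o(1)}\kappa^{k_0}. \tag{7}$$

The same bound holds for pairs of disjoint slow trees of this kind at bounded distance from each other, where the first passes through the given node and $k_0$ bounds their total size from below. On $\mathbb T$, for a single tree and $k_0=O(\log n)$, no upper limit on the size is needed.

**Proof of Proposition 1, part 1.** We use a count in the spirit of the tree-graph bounds of Aizenman and Newman [20]. Since $bp<1$, there are $w,z>0$ with

$$(1+z)(1+pw)^b\le1+w .$$

Give a finite set $M$ of nodes of a rooted tree the weight $z^{|M|}p^{|F_M|}$, where $F_M$ is the subtree spanned by $M$ and the root. By induction on the depth, the nonempty sets in a $b$-ary tree have total weight at most $w$. So the total weight in $\mathbb T$ is finite.

Suppose that the pocket of $i$ has more than $K$ nodes. Then it contains a slow tree with $K$ nodes, rooted at $i$. Each subset $M$ of this tree spans a slow subtree, and the sum of $z^{|M|}$ over these subsets is $(1+z)^K$. Marked subtrees of $G$ lift injectively to $\mathbb T$. By Lemma 2 and Markov's inequality, the probability of such a pocket is $O((1+z)^{-K})$. This is $O(n^{-12})$ for large $A$. The same argument applies on $\mathbb T$.

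Now fix a connected set $D$ with $|D|\le K'$. An active pocket $C$ with $C^+\cap D\ne\emptyset$ contains a node of $D^+$. It also contains a slow path with $L$ edges, so it contains a slow path with $\lfloor L/2\rfloor$ edges starting from that node. Different pockets give disjoint paths.

By Lemma 2, the probability of $r$ such pockets is $O\big((|D^+|\kappa^{L/2})^r\big)$. For large $n$ this is at most $n^{-c_0r}$, where $c_0>0$ does not depend on $r$. There are only $n^{O(1)}$ choices of $D$, so a large $r$ completes the proof. ∎

**Proof of Proposition 1, part 2.** An active pocket containing a node $j$ contains a slow tree through $j$ with at most three leaves and at least $L$ edges. By (7),

$$\sum_{\alpha:\,j\in C}\mathbb P(E_\alpha)\le n^{o(1)}\kappa^T .$$

If $\alpha'\sim\alpha$, then $C'$ contains one of the $O(K)$ nodes within distance $2h+2$ of $C$. This bounds the terms $\mathbb P(E_\alpha)\mathbb P(E_{\alpha'})$ in $e_i$ by a total of $n^{o(1)}\kappa^{2T}$.

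The other terms count pairs of distinct active pockets within distance $2h+2$, the first of which contains $i$. Choose a shortest path between the pockets. In each pocket take a slow tree with boundedly many leaves that contains the end of this path and a path with $L$ edges. In the first pocket, let the tree also contain $i$. Given the configuration, these two trees determine the pair of pockets. The two-tree version of (7), with $k_0=2L$, gives the bound. ∎

## Appendix B: The law of a cluster

**On the tree.** Call a branch *wet* if an open path leads through it to a seed, and *dry* otherwise. A branch is dry with probability $\theta$. Given that it is dry, its first edge is open with probability $\lambda(1-\gamma)\theta^b/\theta=a$, and in that case the next $b$ branches are independent and dry. So the open cluster in a dry branch is that of percolation with parameter $a$. This is the duality mentioned in the Introduction.

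Suppose that the root $v_0$ has infection time $T$. The probability that this happens and the root has two wet branches is at most

$$\binom d2(\theta_{T-1}-\theta)^2=O(m^{2T}).$$

Otherwise, follow the unique wet branch along $v_1,v_2,\dots$. Stop at the first node $v_k$ that is a seed or has at least two wet branches pointing away from the root. Let $H_k$, for $1\le k\le T$, be the event that the root has time $T$ and the walk stops at step $k$.

On $H_k$ the node $v_k$ has time $T-k$. The probability that a node stops the walk and has time $t$ in its forward subtree is $O(m^{2t})$. Indeed, for $t\ge1$ it needs two wet branches, neither of which reaches a seed within $t-1$ steps. Counting the $db^{k-1}$ possible paths gives

$$\mathbb P(H_k)=db^{k-1}\,\theta a^k\,O(m^{2(T-k)})=O(m^{2T-k}). \tag{8}$$

Given $H_k$, the path is uniform, and the side branches at $v_0,\dots,v_{k-1}$ are independent dry branches. Let $B^*$ be the set of nodes of time $T$ on the root's side of $v_k$. It consists of $v_0$ and, for $1\le l<k$, the nodes at open distance $l$ from $v_l$ in its side branches.

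This is the reference cluster $\mathcal B$ with the levels $l\ge k$ omitted. Those levels are nonempty with probability at most $\sum_{l\ge k}m^l=O(m^k)$. Also $\sum_k\mathbb P(H_k)=\rho+O(m^{2T})$ by Lemma 1. Hence, by (8),

$$\sum_B\Big|\sum_k\mathbb P(H_k,\ B^*=B)-\rho\,\mathbb P(\mathcal B=B)\Big|=O(Tm^{2T}). \tag{9}$$

We next show that $B^*$ is the infected set of the root's pocket, except on an event of probability $n^{o(1)}\kappa^{2T}$. There are two ways in which this can fail.

First, a node of $B^*$ may lie outside the pocket. It then branches off at some $v_l$ of time $T-l\le h$. By (8), this has probability $\sum_kO(m^{2T-k})\,O(m^{T-h})=O(m^{2T})$.

Second, the pocket may contain a node $j$ of time $T$ in a forward branch of $v_k$. Then the path from $v_0$ to $j$ is slow, and $t=T-k>h$. So $v_k$ is not a seed and has two wet forward branches. Each of them contains a slow path with $t-h-1$ edges starting at $v_k$.

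- If the branch containing $j$ is dry, then $j$ is at distance $k$ from $v_k$. Together with the path from $v_0$ to $v_k$, we have $2k+2(t-h-1)=2L$ distinct slow edges.
- If the branch containing $j$ is wet, it contains an open path from $j$ to a seed. This path has at least $T$ edges, and the first $L$ are slow. Together with the path from $v_0$ to $v_k$ and the slow path in another wet branch, we have $L+k+(t-h-1)=2L$ distinct slow edges.

In both cases there is a slow tree through the root with at most five leaves and at least $2L$ edges. By (7), this has probability at most $n^{o(1)}\kappa^{2T}$. Thus (9) holds, with error $n^{o(1)}\kappa^{2T}$, for the infected set of the root's pocket on the event that the root has time $T$.

**From the tree to the graph.** Let $\varphi:\mathbb T\to G$ be the covering map that sends the root to $i$, with children ordered by half-edge labels. Run an epidemic on $\mathbb T$ independently of $G$.

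Call a connected set $C\ni i$ *clean* if $C^+$ induces a tree in $G$. Then $C^+$ lifts isomorphically to $\mathbb T$. Every outcome in which the pocket of $i$ is clean therefore has the same probability as its lift. Conversely, a connected set containing the root of $\mathbb T$ is the lift of a clean set whenever $\varphi$ is injective on its $(h+2)$-neighbourhood.

Exposing the matching one edge at a time shows that $\varphi$ fails to be injective on a fixed rooted subtree with $k$ nodes with probability $O(k^2/n)$.

Let $\delta_i$ be the sum of the following two probabilities, for the given $G$.

1. On $\mathbb T$, the root has time $T$, its pocket has at most $K$ nodes, and $\varphi$ is not injective on the $(h+2)$-neighbourhood of the pocket.
2. On $G$, the node $i$ has time $T$, and its pocket has at most $K$ nodes and is not clean.

Larger pockets on $\mathbb T$ have probability $O(n^{-12})$, and taking images under $\varphi$ cannot increase the sum in (9). Therefore

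$$\Delta_i\le n^{o(1)}\kappa^{2T}+\delta_i .$$

The first probability has mean $O(\rho K^2/n)$ over $G$.

For the second, let $C$ be the pocket. Take a slow spanning tree of $C$ that contains a path with $L$ edges starting at $i$. Extend it breadth-first to a spanning tree of $C^+$. Since $C$ is not clean, some edge $jj'$ of $C^+$ lies outside this tree.

Keep only the long path and the tree paths from $i$ to $j$ and to $j'$. We obtain a tree with at most four leaves. It consists of a slow subtree with $k$ edges, $L\le k\le K$, and at most $2h+2$ further edges. An additional edge of $G$ joins two of its nodes.

The expected number of such structures in the configuration model is $k^{O(1)}b^k/n$, where the factor $1/n$ comes from the additional edge. By Lemma 2, the mean of $\sum_i\delta_i$, restricted to the sparse graphs of Appendix A, is at most $n^{o(1)}\kappa^T$. Markov's inequality gives $\sum_i\delta_i\le\kappa^{T/2}$ with probability $1-o(1)$. This proves part 3 of Proposition 1. ∎

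Finally, we justify the comparison used in Theorem 3. Fix a walk of length at most two, and let $C$ be its union with the pockets of its ends, if they have any. Outcomes with $C$ clean have the same probabilities on $G$ and on $\mathbb T$. The remaining outcomes therefore have the same total probability on both. Computed on $\mathbb T$, this probability has mean $O(K^2/n)$ over $G$. Summing over the $O(n)$ walks gives the error $O(K^2)$.
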